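# ESTIMATING SEPARABLE HAZARD FUNCTIONS WITH A GENERAL LINK AND A ROUGH BASELINE

Claude

*Autonomous unpublished manuscript*

We ask how smooth the baseline of a separable marker-dependent hazard must be for a covariate effect to be estimated at the one-dimensional rate. The link is known, smooth and has positive derivative, and the exposure is bounded above and below. The $d$ covariate components have Hölder exponent $r$, with $d<2r+1$, and the baseline has Hölder exponent $s\in[0,1]$. If the model is additive, or multiplicative up to a known added constant, the pointwise minimax rate is $n^{-r/(2r+1)}$ even for $s=0$. For every other link it is $n^{-r/(2r+1)}+n^{-4s/(4s+1)}$. A calibrated form of marginal integration attains this rate, and attains the oracle variance if $s>r/(4r+4)$ and the exposure is continuous. For the remaining Box–Cox links, with one covariate and both components bounded away from constants, any $s>0$ gives the one-dimensional rate for a continuous covariate, while root-$n$ estimation of a binary effect still requires $s\ge1/4$.

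*AMS subject classifications.* 62G05, 62N02, 62C20.

*Key words and phrases.* Additive hazards, counting process, link function, marginal integration, minimax rate, proportional hazards.

**1. Introduction.** Suppose that an individual whose marker takes the value $z=(z_1,\dots,z_d)$ at time $t$ fails at the rate

$$\alpha(t,z)=G\big(g_0(t)+g_1(z_1)+\dots+g_d(z_d)\big),\tag{1}$$

where $G$ is a known increasing link and the components $g_l$ are unknown. Linton, Nielsen and van de Geer (2003) treated $G(u)=u$ and $G(u)=e^u$ side by side. In both cases, integrating $\alpha$ over all arguments but one recovers the remaining component. They estimated these integrals at the one-dimensional rate and showed that one backfitting step gives the variance of an oracle who knows the other components. Smooth backfitting for the same two models was developed by Hiabu, Mammen, Martínez-Miranda and Nielsen (2021) and Bischofberger, Hiabu, Mammen and Nielsen (2023).

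The Box–Cox links $G(u)=(1+\lambda u)^{1/\lambda}$ join the two models; see Aranda-Ordaz (1983), and Zeng, Yin and Ibrahim (2005) for linear covariate effects and a smooth baseline. General links in regression were studied by Linton and Härdle (1996), Linton (2000), Horowitz and Mammen (2004) and Yu, Park and Mammen (2008), with all components differentiable. For the identity link, van de Geer and Muro (2015) and Gregory, Mammen and Wahl (2021) let the nuisance components be less smooth than the target.

The baseline $g_0$ is usually a nuisance, and much of the appeal of the methods of Cox (1972) and Lin and Ying (1994) is that it need not be smooth at all. Is this a consequence of separability, or is it peculiar to the two links? If it is peculiar, how much smoothness do the other links need?

We answer both questions when $G$ is smooth, the exposure is bounded above and below, and the covariate components have smoothness $r>(d-1)/2$. Up to a known added constant, the additive and multiplicative models are the only ones in which a component can be estimated uniformly consistently over bounded measurable baselines. For every other link, the one-dimensional rate is attainable if and only if the baseline has Hölder exponent $s\ge r/(4r+4)$, and we find the minimax rate below this threshold (Theorem 1). Above it, with continuous exposure, we attain the oracle variance (Theorem 2). For a Box–Cox link and one continuous covariate, the obstacle disappears for all $s>0$ once neither component is close to constant. For a binary covariate it remains (Theorem 3). A single treatment effect can thus be harder to estimate than a point on a nonparametric curve.

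The algebraic source of the dichotomy is known. Gail, Wieand and Piantadosi (1984) showed that the linear and exponential links are those for which omitting an independent covariate leaves an effect unchanged. In (1) nothing is omitted, since time is observed and the model is correct. Our lower bound shows that the fine oscillations of the baseline nevertheless act as an omitted covariate for every estimator, and our upper bound shows how much of their effect can be removed.

The exponent $4s/(4s+1)$ is that for integral functionals of a density, due to Bickel and Ritov (1988) and Birgé and Massart (1995). We adapt their random perturbation method, and we borrow the use of several resolutions for a cubic term from Kerkyacharian and Picard (1996). Related rates arise from confounding in Robins, Li, Tchetgen and van der Vaart (2008). Our lower bounds hold with randomized covariates of known distribution.

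**2. The hazard model.**

2.1. *Counting processes.* We observe $n$ independent copies $(N_i,Y_i,Z_i)$ of a triple of processes on $[0,1]$. The at-risk indicator $Y_i$ and the marker $Z_i$ are predictable, $Z_i$ takes values in $[0,1]^d$, and the counting process $N_i$ has intensity $\alpha(t,Z_i(t))Y_i(t)$. This covers noninformative censoring and truncation. The exposure $e$ is defined by

$$E\big[Y_i(t)1\{Z_i(t)\in A\}\big]=\int_Ae(t,z)\,dz .$$

Write $x=(x_0,\dots,x_d)=(t,z)$, let $x_{-l}$ omit the $l$th coordinate, and put $\eta(x)=\sum_{l=0}^dg_l(x_l)$. We normalize by $\int_0^1 g_l=0$ for $l\ge1$.

The index $\eta$ takes values in a compact interval $U$ on which $G$ is smooth, $G>0$ and $G'>0$. Put $J=G(U)$. We extend $G$ to $\mathbb R$ so that $G'$ is bounded away from zero and each derivative of $G$ is bounded.

2.2. *Marginal integrals and estimands.* Let

$$m_l(x_l)=\int\alpha(x)\,dx_{-l},\qquad H_l(y)=\int G\Big(y+\sum_{l'\ne l}g_{l'}(x_{l'})\Big)dx_{-l}.$$

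The $m_l$ are the contrasts of Linton, Nielsen and van de Geer (2003) with uniform weighting. For any link, $m_l=H_l(g_l)$, and hence

$$g_l=\varphi_l(m_l),\qquad \varphi_l=H_l^{-1}.\tag{2}$$

So marginal integration always recovers a component up to an increasing transformation $\varphi_l$, which we call the calibration.

Let $\kappa=G''/G'$. We call $G$ *classical* if $\kappa$ is constant on $U$, that is, if $G$ is there an affine function of $u$ or of $e^{\kappa u}$. For such a link $G^{-1}(m_j)-g_j$ is constant, so that

$$g_j=G^{-1}(m_j)-\int_0^1G^{-1}(m_j),\qquad j\ge1.\tag{3}$$

Other links respond to variation in the baseline. If $\xi$ is a bounded symmetric random variable, Taylor's formula gives, as $a\to0$,

$$G^{-1}\big(EG(y+a\xi)\big)=y+\tfrac12a^2E(\xi^2)\,\kappa(y)+O(a^4),\tag{4}$$

and this expansion may be differentiated in $y$.

Let $\nu_l$ be the *value distribution* of $m_l$, meaning the law of $m_l$ at a uniformly distributed point. For probability measures $\mu=(\mu_0,\dots,\mu_d)$ and functions $\phi=(\phi_0,\dots,\phi_d)$ on $J$, put

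$$\Omega(\phi;\mu)=\max_l\sup_{y\in J}\Big|\int G\Big(\phi_l(y)+\sum_{l'\ne l}\phi_{l'}(y_{l'})\Big)\prod_{l'\ne l}\mu_{l'}(dy_{l'})-y\Big|+\sum_{l\ge1}\Big|\int\phi_l\,d\mu_l\Big|.$$

By (2), $\Omega(\varphi;\nu)=0$. Equations of this type also arise in regularized optimal transport [Di Marino and Gerolin (2020)]. We show that they determine $\varphi$ stably from $\nu$ in a weak norm. Thus only the value distribution of $m_0$ matters, and this can be estimated much faster than $m_0$ itself.

**3. Estimation.** The procedures use the constants of Section 4. In particular, $r$ and $s$ are the Hölder exponents of the covariate components and the baseline, and $1/\bar e\le e\le\bar e$. We write $\|\Psi\|_{(p)}$ for the largest supremum norm among $\Psi,\Psi',\dots,\Psi^{(p)}$. Minimizers are chosen measurably to within $1/n$.

3.1. *The pilot.* Divide $[0,1]^d$ into cubes $R$ of side $h$, where $1/h$ is a power of two. Let $\psi_R$ be the vector of an $L_2(R)$-orthonormal basis of the polynomials of degree less than $r$, extended by zero outside $R$. Put

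$$S_R(t)=\frac1n\sum_{i=1}^nY_i(t)\psi_R(Z_i(t))\psi_R(Z_i(t))^\top ,$$

and let $\chi_R(t)$ indicate that all eigenvalues of $S_R(t)$ lie in $[1/(2\bar e),2\bar e]$. For bounded $f$, set $f_R(t)=\int f(t,z)\psi_R(z)\,dz$ and estimate $\int f\alpha$ by

$$\widehat A(f)=\frac1n\sum_{i=1}^n\sum_R\int_0^1\chi_R(t)f_R(t)^\top S_R(t)^{-1}\psi_R(Z_i(t))\,dN_i(t).$$

This is the least squares estimator of Aalen (1980) applied within cubes, in the spirit of McKeague and Utikal (1990) and Li and Doss (1995). It does not smooth over time, and its integrands are predictable.

3.2. *Value distributions.* Put $\sigma_0=\min(s,1/4)$ and $\sigma_l=\min(r,1/4)$ for $l\ge1$. Fix $l$ with $\sigma=\sigma_l>0$. Let $K_0\le K_1\le K_2\le K_3$ be the smallest powers of two not less than

$$n^{1/(2\sigma+1)},\qquad n,\qquad n^{1/2+1/(4\sigma+1)},\qquad n^{2/(4\sigma+1)}.$$

Split the sample into four nearly equal parts, with pilots $\widehat A^0,\dots,\widehat A^3$. Define the histogram $\widehat m^i_p$ to equal $K_p\widehat A^i(1\{x_l\in I'\})$ on each dyadic interval $I'$ of length $1/K_p$. Let $\bar m$ be $\widehat m_0^0$ truncated to $J$, and put $D^i_p=\widehat m_p^i-\bar m$. Superscripts here label subsamples.

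For a dyadic interval $I$ of length $1/q\ge1/K_0$, let $\nu_{l,I}$ be the value distribution of $m_l$ on $I$. We estimate $\int\Psi\,d\nu_{l,I}$ by

$$\begin{aligned}T(\Psi)=q\int_I\Big[&\Psi(\bar m)+\Psi'(\bar m)D_0^1+\tfrac12\Psi''(\bar m)D_3^1D_3^2\\&+\tfrac16\Psi'''(\bar m)\big\{D_2^1D_2^2D_2^3+3D_1^1(D_3^2-D_2^2)(D_3^3-D_2^3)\big\}\Big].\end{aligned}\tag{5}$$

For a linear functional $\mu$ on smooth functions, define

$$\|\mu\|_*=\sum_{p\in\mathbb Z}(1+|p|)^{-6}\big|\mu\big(y\mapsto e^{\pi\mathrm ipy/|J|}\big)\big|.$$

Let $\widehat\nu_{l,I}$ be a probability measure on $J$ nearest to $T$ in this norm, and write $\widehat\nu_l$ when $I=[0,1]$.

3.3. *Calibrated marginal integration.* There is a constant $C_0$, depending only on $G$, $d$ and the bounds on the components, such that $\|\varphi_l\|_{(6)}\le C_0$ on $J$. Let $\widehat\varphi$ minimize $\Omega(\phi;\widehat\nu)$ over the set $\mathcal F$ of all $\phi$ satisfying these bounds.

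Fix $j\ge1$ and $x_j\in(0,1)$. Let $\omega(x_{-j})$ be a weight that lies between fixed positive constants and takes a constant value $\omega_B$ on each dyadic box $B=\prod_{l\ne j}I_l$ of side $1/q$. We estimate

$$H_\omega(y)=\int\omega(x_{-j})\,G\Big(y+\sum_{l\ne j}g_l(x_l)\Big)dx_{-j}$$

by

$$\widehat H_\omega(y)=q^{-d}\sum_B\omega_B\int G\Big(y+\sum_{l\ne j}\widehat\varphi_l(y_l)\Big)\prod_{l\ne j}\widehat\nu_{l,I_l}(dy_l).\tag{6}$$

This is an increasing bijection of $\mathbb R$. With a kernel $k_b(u)=k(u/b)/b$, our estimator is

$$\widehat g_j(x_j)=\widehat H_\omega^{-1}\big(\widehat A(f)\big),\qquad f(t,z)=k_b(x_j-z_j)\,\omega(t,z_{-j}).\tag{7}$$

**4. Asymptotic properties.** We work under the following conditions.

(A1) The link is infinitely differentiable on the nondegenerate compact interval $U$, with $G>0$ and $G'>0$ there.

(A2) The exposure satisfies $1/\bar e\le e\le\bar e$, where $\bar e\ge\exp(\max_UG)$.

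(A3) The index $\eta$ takes values in $U$. The components $g_1,\dots,g_d$ have integral zero and Hölder norm of order $r>0$ at most $L$, where $d<2r+1$. The baseline is measurable, and $|g_0(t)-g_0(t')|\le L|t-t'|^s$ for $t\ne t'$, where $0\le s\le1$.

(A4) The kernel is Lipschitz, vanishes outside $[-1,1]$ and integrates to one. Its moments of integer orders $0<p<r$ are zero.

The lower bound on $\bar e$ ensures that uniform, time-constant covariates with complete follow-up on $[0,1]$ are allowed. No smoothness of $e$ is required. For $s=0$, (A3) only bounds the baseline.

We also consider the *binary case*, denoted by $r=\infty$. There each $g_l$, $l\ge1$, equals $-\theta_l$ on $[0,1/2)$ and $\theta_l$ on $[1/2,1]$, with $|\theta_l|\le L$. A binary covariate takes this form after uniform jitter is added. We then use $h=1/2$, constant $\psi_R$, a point $x_j\ne1/2$ and a small fixed $b$. We drop the moment conditions in (A4), and read $h^r=b^r=0$ and $r/(2r+1)=1/2$.

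Let $\mathcal P$ be the set of laws satisfying (1), (A2) and (A3), and put

$$\mathcal R_n(\mathcal P)=\inf_{\widehat g}\sup_{\mathcal P}E|\widehat g-g_j(x_j)|.$$

Constants, including those implied by $\asymp$, may depend on $G,U,\bar e,L,d,r,s,k$ and $x_j$.

THEOREM 1. *Suppose that* (A1)–(A4) *hold, with $0<r\le\infty$ and $0\le s\le1$.*

(a) *If $G$ is classical, then $\mathcal R_n(\mathcal P)\asymp n^{-r/(2r+1)}$.*

(b) *If $G$ is not classical, then*

$$\mathcal R_n(\mathcal P)\asymp n^{-r/(2r+1)}+n^{-4s/(4s+1)}.$$

*For $s>0$, the rate in* (b) *is attained by* (7) *with $\omega\equiv1$, $q=1$ and $h\asymp b\asymp n^{-1/(2r+1)}$.*

Taking $s=0$ shows that a uniformly consistent estimator exists for bounded measurable baselines exactly when $G$ is classical. For the other links, the one-dimensional rate requires $s\ge r/(4r+4)$. This is $s\ge1/6$ when $r=2$ and $s\ge1/4$ in the binary case. The threshold is the same for all these links, including Box–Cox links arbitrarily close to the additive or the multiplicative one.

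**5. Oracle efficiency.** When all other components are known, the local likelihood for $g_j(x_j)$ has information

$$\mathcal I_j(x_j)=\int\frac{G'(\eta(x))^2}{\alpha(x)}\,e(x)\,dx_{-j}.$$

The corresponding oracle variance is $\|k\|_2^2/\mathcal I_j(x_j)$. The information equals $\int(e/\alpha)\,dx_{-j}$ in the additive model and $\int\alpha e\,dx_{-j}$ in the multiplicative model. These give the variances (20) of Linton, Nielsen and van de Geer (2003), the second on the logarithmic scale.

To attain this variance we estimate the weight $\omega^*=eG'(\eta)/\alpha$ at the given $x_j$. Set aside $\lfloor n/\log n\rfloor$ individuals, and take $q\asymp\log n$. On each dyadic cube of side $1/q$ in $[0,1]^{d+1}$ whose $j$th side contains $x_j$, compute their exposure $\check e$ and number of events $\check o$, per individual and unit volume. Truncate $\check e$ to $[1/\bar e,\bar e]$ and $\check\alpha=\check o/\check e$ to $J$. Now apply (7) to the remaining individuals with

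$$\omega=\check e\,G'(G^{-1}(\check\alpha))/\check\alpha .$$

THEOREM 2. *Suppose that* (A1)–(A4) *hold with $r<\infty$ and $s>r/(4r+4)$, and that $e$ is continuous. Let $1/\log n\le nb^{2r+1}\to0$. Let $h\asymp n^{-\gamma}$, where $1/(2r+1)<\gamma<1/d$. Then*

$$\sqrt{nb}\,\big(\widehat g_j(x_j)-g_j(x_j)\big)\Rightarrow N\big[0,\ \|k\|_2^2/\mathcal I_j(x_j)\big].$$

For a nonclassical link the threshold cannot be lowered in the minimax sense, because below it even the rate is lost. For comparison, Linton, Nielsen and van de Geer (2003) assume for their two links that $\alpha$ and $e$ have $r$ derivatives in every argument and that $3(d+1)<2r+1$. Their procedure is much simpler than ours, which is designed to reach the theoretical limit.

**6. Baselines that are not flat.** The lower bound in Theorem 1(b) uses baselines close to a constant. To see what happens elsewhere, let $d=1$. Let $\mathcal P(c_0)$ be the part of $\mathcal P$ on which $\sup g_l-\inf g_l\ge c_0$ for both $l=0$ and $l=1$.

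THEOREM 3. *Suppose that* (A1)–(A4) *hold with $d=1$, $s>0$ and $G(u)=(1+\lambda u)^{1/\lambda}$, where $\lambda\notin\{0,1\}$ and $1+\lambda u>0$ on $U$. Fix a sufficiently small $c_0>0$.*

(a) *If $r<\infty$, then $\mathcal R_n(\mathcal P(c_0))\asymp n^{-r/(2r+1)}$.*

(b) *In the binary case, $\mathcal R_n(\mathcal P(c_0))\asymp n^{-1/2}+n^{-4s/(4s+1)}$.*

With a continuous covariate, the hazard curves in two periods with different baseline levels determine any fixed number of moments of the unresolved oscillations. A binary covariate supplies only two hazards per period, and the local mean and variance of the baseline can absorb a small change in both.

We do not treat unknown links, adaptation to $r$ and $s$, or the limiting variance at $s=r/(4r+4)$.

## APPENDIX

We write $c$ and $C$ for positive constants that may change from line to line, and take $n$ large.

**Preliminary results.** The first three lemmas control the three stages of the estimator. They assume (A1)–(A3) and that $nh^d$ grows at least as a positive power of $n$. The fourth lemma is used for the lower bounds.

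LEMMA 1. *We have $\widehat A(f)=\int f\widetilde\alpha+M(f)$, where the random function $\widetilde\alpha$ does not depend on $f$ and*

$$|\widetilde\alpha|\le C,\qquad \sup_xE|\widetilde\alpha(x)-\alpha(x)|^4\le C(h^r+n^{-1})^4 .$$

*The term $M(f)$ is linear in $f$. It is the terminal value of a mean-zero martingale with predictable variation at most $C\|f\|_2^2/n$ and jumps at most $C\|f\|_\infty/n$.*

PROOF. The eigenvalues of $ES_R(t)$ lie in $[1/\bar e,\bar e]$, and $|\psi_R|^2\le Ch^{-d}$. Each entry of $S_R(t)$ is an average of variables whose bound and variance are $O(h^{-d})$. Bernstein's inequality gives $P(\chi_R(t)=0)\le C\exp(-cnh^d)$.

Replacing $dN_i$ by its compensator in $\widehat A(f)$ gives $\int f\widetilde\alpha$. Here $\widetilde\alpha(t,\cdot)$ is, on $R$, the least squares polynomial fit to the values $\alpha(t,Z_i(t))$ in the risk set, multiplied by $\chi_R(t)$.

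Suppose that $\chi_R(t)=1$. If values bounded by one are fitted, the coefficient vector $\beta$ satisfies

$$\beta^\top S_R(t)\beta\le n^{-1}\sum_iY_i(t)1_R(Z_i(t))\le2\bar eh^d .$$

Thus $|\beta|\le Ch^{d/2}$, and the fit is bounded by $C$. The fit reproduces polynomials, and $\alpha(t,\cdot)$ is within $Ch^r$ of a polynomial on $R$, uniformly in $t$. Hence $|\widetilde\alpha-\alpha|\le Ch^r+C(1-\chi_R)$, which proves the claims about $\widetilde\alpha$.

The martingale part has predictable variation at most

$$Cn^{-1}\int\sum_R\chi_Rf_R^\top S_R^{-1}f_R\,dt\le C\|f\|_2^2/n .$$

The bound on its jumps follows from $|f_R|\le h^{d/2}\|f\|_\infty$. □

LEMMA 2. *If $\sigma_l>0$ and $\varepsilon_{n,l}=h^r+n^{-4\sigma_l/(4\sigma_l+1)}$, then*

$$E\|\widehat\nu_{l,I}-\nu_{l,I}\|_*\le Cq\,\varepsilon_{n,l}.$$

PROOF. Drop the index $l$. It suffices to show that

$$E\Big|T(\Psi)-\int\Psi\,d\nu_I\Big|\le Cq\,\varepsilon_n\|\Psi\|_{(4)}.\tag{8}$$

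Indeed, the $p$th term of $\|T-\nu_I\|_*$ then has mean at most $Cq\varepsilon_n(1+|p|)^{-2}$, and $\|\widehat\nu_I-\nu_I\|_*\le2\|T-\nu_I\|_*+1/n$. Take $\|\Psi\|_{(4)}\le1$. We omit the factor $q$ in the bounds below.

Let $P_p$ denote averaging over dyadic intervals of length $1/K_p$, so that $\|m-P_pm\|_\infty\le CK_p^{-\sigma}$. By Lemma 1,

$$\widehat m_p^i=P_p\widetilde m^i+\zeta_p^i,$$

where $\widetilde m^i$ is the marginal integral of $\widetilde\alpha^i$ and $\zeta^i_p$ is the martingale part. For deterministic $v$,

$$E\zeta_p^i(u)^2\le CK_p/n,\qquad E\Big|\int v\,\zeta_p^i\Big|^2\le C\|v\|_2^2/n.\tag{9}$$

The martingale form of Rosenthal's inequality gives $E\zeta_0^0(u)^4\le C(K_0/n)^2$. Hence $\delta=m-\bar m$ satisfies

$$E\int\delta^4\le C\big(n^{-4\sigma/(2\sigma+1)}+h^{4r}\big)\le C\varepsilon_n .$$

This bounds the remainder when $\Psi(m)$ is expanded to third order about $\bar m$. Now condition on subsample 0, substitute $D_p^i=P_p(\widetilde m^i-\bar m)+\zeta_p^i$ in (5), and multiply out.

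*Terms containing some $\zeta$.* The factors in each product come from different subsamples, and those other than the $\zeta$'s are bounded. Apply the second bound in (9) to one $\zeta$, conditionally on the other factors, and then the first bound to each remaining $\zeta$. Terms with one, two and three such factors have second moments at most

$$C/n,\qquad CK_3/n^2,\qquad C(K_2^2+K_1K_3)/n^3,$$

respectively. Each is $O(K_3/n^2)=O(\varepsilon_n^2)$.

*Terms containing no $\zeta$.* All factors are bounded, so replacing $\widetilde m^i$ by $m$ costs at most $CE\|\widetilde m^i-m\|_1\le C\varepsilon_n$. Each $D_p^i$ has then become $\delta_p=P_p\delta$. On a dyadic interval of length $1/K_0$, the derivatives of $\Psi$ at $\bar m$ are constant, and orthogonality gives

$$\int(\delta-\delta_0)=0,\qquad\int(\delta^2-\delta_3^2)=\int(\delta-\delta_3)^2,$$

$$\begin{aligned}&\int\big\{\delta^3-\delta_2^3-3\delta_1(\delta_3-\delta_2)^2\big\}\\&\qquad=\int\big\{3(\delta_2-\delta_1)(\delta-\delta_2)^2+3\delta_1(\delta-\delta_3)^2+(\delta-\delta_2)^3\big\}.\end{aligned}$$

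In these identities the superscripts are powers. Since $\delta-\delta_p=m-P_pm$, the total error is at most $C(K_3^{-2\sigma}+K_1^{-\sigma}K_2^{-2\sigma})$. This is $O(\varepsilon_n)$, because $K_1K_2^2\asymp n^2K_3\ge cK_3^2$. Thus (8) holds. □

A function on $J$ with six continuous derivatives has an extension of period $2|J|$ with comparable norm. Expanding the extension in a Fourier series gives, for probability measures on $J$,

$$\Big|\int\Psi\,d(\mu-\mu')\Big|\le C\|\Psi\|_{(6)}\|\mu-\mu'\|_*.\tag{10}$$

LEMMA 3. *We have $\max_l\sup_J|\widehat\varphi_l-\varphi_l|\le C\sum_l\|\widehat\nu_l-\nu_l\|_*+C/n$.*

PROOF. Changing one measure at a time and using (10),

$$\sup_{\phi\in\mathcal F}|\Omega(\phi;\widehat\nu)-\Omega(\phi;\nu)|\le C\sum_l\|\widehat\nu_l-\nu_l\|_* .$$

Since $\Omega(\varphi;\nu)=0$, the number $w=\Omega(\widehat\varphi;\nu)$ is at most the right side of the asserted bound. Put $u_l=\widehat\varphi_l-\varphi_l$ and

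$$v_l(y_l)=\int\Big\{G\Big(\sum_{l'}\widehat\varphi_{l'}(y_{l'})\Big)-G\Big(\sum_{l'}\varphi_{l'}(y_{l'})\Big)\Big\}\prod_{l'\ne l}\nu_{l'}(dy_{l'}).$$

Then $|v_l|\le w$ on $J$, and $|\int u_l\,d\nu_l|\le w$ for $l\ge1$. Because $G'\ge c$,

$$\sum_l\int u_lv_l\,d\nu_l\ge c\int\Big(\sum_lu_l\Big)^2\prod_ld\nu_l=c\sum_l\operatorname{var}_{\nu_l}(u_l)+c\Big(\sum_l\int u_l\,d\nu_l\Big)^2 .$$

Thus $W^2=\sum_l\int u_l^2\,d\nu_l$ satisfies $W^2\le CwW+Cw^2$, and so $W\le Cw$. The definition of $v_l$ now gives $c|u_l(y)|\le|v_l(y)|+CW\le Cw$ for every $y\in J$. □

For the lower bounds, the covariates are uniform and constant in time, and one failure time is observed subject to censoring at 1. Let $P_\alpha$ be the law of one observation. Condition (A2) holds whenever $\alpha$ takes values in $J$. If $\bar\alpha$, $\bar\alpha+\delta$ and $\bar\alpha+\delta'$ are three such hazards, then

$$\int\frac{dP_{\bar\alpha+\delta}\,dP_{\bar\alpha+\delta'}}{dP_{\bar\alpha}}=1+\iint\frac{\delta\delta'}{\bar\alpha}\exp\Big\{-\int_0^t(\bar\alpha+\delta+\delta')\Big\}dt\,dz.\tag{11}$$

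To see this, write $(\bar\alpha+\delta)(\bar\alpha+\delta')/\bar\alpha=(\bar\alpha+\delta+\delta')+\delta\delta'/\bar\alpha$. The first part and the atom at the censoring time together contribute one.

We need a rapidly varying process whose distribution is the same at every time. Let $\vartheta_0,\dots,\vartheta_K$ be independent uniform angles. On the $i$th block $[(i-1)/K,i/K]$, let $\vartheta(t)$ move counterclockwise at constant speed from $\vartheta_{i-1}$ to $\vartheta_i$, through less than a full turn. Put $\xi(t)=\cos\vartheta(t)$. The angle travelled is independent of $\vartheta_{i-1}$, so $\vartheta(t)$ is uniform for every $t$. Also, for $0\le s\le1$,

$$|\xi(t)-\xi(t')|\le2\pi(K|t-t'|)^s.\tag{12}$$

LEMMA 4. *Let $K=\lceil n^{2/(4s+1)}\rceil$ and $a=a_0K^{-s}$. Suppose that $\alpha_\xi(t,z)=F(t,z,\xi(t))$ takes values in $J$, where $F$ is deterministic. Put $\bar\alpha=E\alpha_\xi$, and suppose that $|\alpha_\xi-\bar\alpha|\le Ca$. If the constant $a_0$ is small enough, the total variation distance between $EP^n_{\alpha_\xi}$ and $P^n_{\bar\alpha}$ is at most $1/2$.*

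PROOF. Let $\delta,\delta'$ be independent copies of $\alpha_\xi-\bar\alpha$, and let $X$ be the double integral in (11). One plus the chi-squared divergence is $E(1+X)^n\le Ee^{nX}$.

On block $i$, stop the integral of $\delta+\delta'$ in the exponent at time $(i-2)_+/K$. Call the resulting contribution $X_i$. Then

$$|X_i|\le Ca^2/K,\qquad\Big|X-\sum_iX_i\Big|\le Ca^3/K .$$

The variable $X_i$ depends only on the angles, of both copies, with index at most $i$. It has mean zero given those with index at most $i-2$, since $\delta\delta'$ on block $i$ is independent of them and has mean zero. So the even and the odd $X_i$ each form a martingale difference sequence. The Cauchy–Schwarz and Azuma–Hoeffding inequalities give

$$Ee^{nX}\le\exp\{C(n^2a^4+na^3)/K\}\le\exp\{C(a_0^4+a_0^2)\}.$$

This is at most 2 for small $a_0$, which proves the lemma. □

PROOF OF THEOREM 1. *Upper bounds.* Put $\theta=g_j(x_j)$, and take $f$ as in (7). The function $H_\omega(g_j(\cdot))$ has bounded Hölder norm of order $r$, or is constant near $x_j$ in the binary case. Hence $\int f\alpha=H_\omega(\theta)+O(b^r)$. Since $\|f\|_1\le C$ and $\|f\|_2^2\le C/b$, Lemma 1 gives

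$$E|\widehat A(f)-H_\omega(\theta)-M(f)|\le C(b^r+h^r+n^{-1}),\qquad EM(f)^2\le\frac C{nb}.\tag{13}$$

By (2), $H_\omega$ is the expression (6) with $\varphi_l$ and $\nu_{l,I}$ in place of their estimates. For $s>0$, Lemmas 2 and 3 and (10) therefore give

$$E|\widehat H_\omega(\theta)-H_\omega(\theta)|+E|\widehat H'_\omega(\theta)-H'_\omega(\theta)|\le Cq\max_l\varepsilon_{n,l}.\tag{14}$$

As $\widehat H_\omega'\ge c$, we have $c|\widehat g_j(x_j)-\theta|\le|\widehat A(f)-\widehat H_\omega(\theta)|$.

Take $\omega\equiv1$, $q=1$ and $h\asymp b\asymp n^{-1/(2r+1)}$. The lemmas apply because $d<2r+1$. For $l\ge1$ we have $\varepsilon_{n,l}\le Cn^{-r/(2r+1)}$, and $\varepsilon_{n,0}$ is at most a constant times the rate in (b). This proves the upper bound in (b) for $s>0$. For $s=0$ the estimator zero suffices.

For a classical link, use $G^{-1}(\widehat A(f))-\int G^{-1}d\widehat\nu_j$ instead. By (3), (10), (13) and Lemma 2 with $l=j$, its risk is $O(n^{-r/(2r+1)})$. None of these steps uses smoothness of $g_0$.

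*Lower bounds.* By (11), the chi-squared divergence of $P_\alpha$ from $P_{\bar\alpha}$ is at most $C\|\alpha-\bar\alpha\|_2^2$. Start from components that satisfy the constraints strictly. Add to $g_j$ a smooth mean-zero bump of width $b=n^{-1/(2r+1)}$ and height $cb^r$ at $x_j$. In the binary case, change $\theta_j$ by $cn^{-1/2}$ instead. For small $c$, Le Cam's two-point inequality gives the lower bound of order $n^{-r/(2r+1)}$ for every link.

Now let $G$ be nonclassical, and choose an interior point $u_0$ of $U$ with $\kappa'(u_0)\ne0$. Let $v$ have integral zero and $v(x_j)\ne0$. Take it smooth, or constant on the two halves in the binary case. Put $g_j=\epsilon v$, and let the other covariate components vanish. Then

$$\Delta_0=\kappa(u_0+g_j(x_j))-\int_0^1\kappa(u_0+g_j)=\epsilon\kappa'(u_0)v(x_j)+O(\epsilon^2).$$

Fix $\epsilon$ so small that $\Delta_0\ne0$ and the constraints hold strictly.

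With $a$ and $K$ as in Lemma 4, take the random baseline $g_0=u_0+a\xi$. By (12), every realization satisfies (A3) when $a_0$ is small, and all realizations have the same target $g_j(x_j)$. Since the law of $\xi(t)$ does not depend on $t$, the mean hazard is exactly $G(w(z_j))$, where

$$w=G^{-1}\big(EG(u_0+g_j+a\xi(0))\big)=u_0+g_j+\tfrac14a^2\kappa(u_0+g_j)+O(a^4).$$

This is again of the form (1), with constant baseline $\int w$ and component $w-\int w$. By (4) it satisfies (A3) for small $a_0$, and its target differs from $g_j(x_j)$ by $a^2\Delta_0/4+O(a^4)$. Lemma 4 and Le Cam's inequality give

$$\mathcal R_n(\mathcal P)\ge ca^2\ge cn^{-4s/(4s+1)}.\qquad\square$$

PROOF OF THEOREM 2. The functions $\alpha$ and $e$ are uniformly continuous, and $q$ is logarithmic in $n$. Chebyshev's inequality and a union bound over the cubes give $\|\omega-\omega^*\|_\infty\to0$ in probability. We condition on the individuals set aside. The remaining sample size is $n(1+o(1))$, and we continue to write it as $n$.

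The conditions on $s$ and $h$ make every $\varepsilon_{n,l}$ smaller than $n^{-r/(2r+1)}$ by a power of $n$. Also $\sqrt{nb}\,b^r\to0$, the derivative $\widehat H''_\omega$ is bounded, and $H'_\omega(\theta)\to\mathcal I_j(x_j)$ in probability. Hence (13), (14) and the mean value theorem give

$$\sqrt{nb}\,(\widehat g_j(x_j)-\theta)=\sqrt{nb}\,M(f)/\mathcal I_j(x_j)+o_P(1).$$

Let $z_R$ be the center of $R$. The predictable variation of $\sqrt{nb}\,M(f)$ is

$$(1+o(1))\,b\int\sum_R\alpha(t,z_R)\,\chi_Rf_R^\top S_R^{-1}f_R\,dt.\tag{15}$$

The matrices $\chi_RS_R^{-1}$ are bounded. By Bernstein's inequality and continuity of $e$, their expected distance from $e(t,z_R)^{-1}$ times the identity tends to zero, uniformly in $t$ and $R$. As $b\sum_R|f_R|^2\le C$, this replacement changes (15) by $o_P(1)$.

On each cube, $\omega(t,\cdot)$ is constant and $f(t,\cdot)$ varies by at most $Ch/b^2$. Moreover, $f$ vanishes outside a slab of width $2b$. Therefore

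$$0\le b\sum_R\Big(\int_Rf^2\,dz-|f_R|^2\Big)\le C(h/b)^2\to0 .$$

So (15) equals $b\int f^2\alpha/e+o_P(1)$, which converges in probability to

$$\|k\|_2^2\int(\omega^*)^2\,\frac\alpha e\,dx_{-j}=\|k\|_2^2\,\mathcal I_j(x_j).$$

The normalized jumps are $O((nb)^{-1/2})$. Rebolledo's martingale central limit theorem completes the proof. □

PROOF OF THEOREM 3(a). The two-point lower bound above applies within $\mathcal P(c_0)$ for small $c_0$. For the upper bound we fit the value distributions of the hazard in short periods.

*The estimator.* Take $h$ as in Theorem 2 and $b=n^{-1/(2r+1)}$. Divide time into dyadic intervals $B$ of length $\tau\asymp n^{-\epsilon}$, and put

$$\Gamma_B(y)=\tau^{-1}\int_BG(g_0(t)+y)\,dt .$$

Let $\nu_B$ be the value distribution of $\Gamma_B(g_1(\cdot))$. For functions $v$ of $z$, the functional $v\mapsto\widehat A(\tau^{-1}1_Bv)$ satisfies the bounds of Lemma 1, with $n\tau$ in place of $n$ in the martingale bounds. The construction and proof of Lemma 2 therefore give estimates $\widehat\nu_B$ with mean error at most $C\{h^r+(n\tau)^{-4\sigma_1/(4\sigma_1+1)}\}$.

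Put $\Delta=\max_B\|\widehat\nu_B-\nu_B\|_*+1/n$. Summing over $B$ and taking $\epsilon$ small, we obtain, for some $\epsilon'>0$,

$$E\Delta\le Cn^{-r/(2r+1)-\epsilon'}.\tag{16}$$

Choose $(g_0^\circ,g_1^\circ)$ satisfying (A3) to minimize $\max_B\|\nu_B^\circ-\widehat\nu_B\|_*$, where a circle marks quantities computed from this pair. Then $\|\nu_B^\circ-\nu_B\|_*\le2\Delta$. Estimate $g_1(x_1)$ by $(H_1^\circ)^{-1}(\widehat A(f))$, with $\omega\equiv1$.

Let $V$ be the range of $g_1$, an interval of length at least $c_0$. We shall prove that, for every $\beta\in(0,1)$,

$$\max_B\sup_V|\Gamma_B^\circ-\Gamma_B|\le C_\beta\Delta^\beta.\tag{17}$$

Since $H_1$ is the average of the $\Gamma_B$, the result then follows from (13), (16) and Jensen's inequality, with $\beta$ close to one. The left side of (17) is bounded, so we may assume that $\iota=\tau^s+\Delta$ is below a small constant.

*Comparing two periods.* Let $\pi$ and $\pi^\circ$ be the value distributions of $g_1$ and $g_1^\circ$, and put $T_B=(\Gamma_B^\circ)^{-1}\circ\Gamma_B$. Applying (10) to $\Psi\circ(\Gamma_B^\circ)^{-1}$ gives

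$$\Big|\int\Psi(T_B)\,d\pi-\int\Psi\,d\pi^\circ\Big|\le C\Delta\|\Psi\|_{(6)},\tag{18}$$

where the norm is taken on a fixed bounded interval. Both $\pi$ and $\pi^\circ$ have mean zero, so

$$\Big|\int(T_B(y)-y)\,\pi(dy)\Big|\le C\Delta.\tag{19}$$

Let $u_B$ and $u_B^\circ$ be the two baselines at the left end of $B$. We have $T_B(y)=y+u_B-u_B^\circ+O(\tau^s)$ and $T_B'=1+O(\tau^s)$. By (19), $|u_B-u_B^\circ|\le C\iota$.

For two intervals $B,B'$, put $w=T_B-T_{B'}$ on $V$. Then $\|w\|_{(1)}\le C\iota$, and each derivative of $w$ is bounded by a constant. Choose $\Psi$ with $\Psi'=w\circ T_{B'}^{-1}$ on $T_{B'}(V)$. Extend it by higher-order reflection so that $\|\Psi\|_{(6)}\le C\|w\|_{(5)}$ and $|\Psi''|\le C\iota$. Taylor's formula gives $\Psi(T_B)-\Psi(T_{B'})\ge w^2/2$. Hence, by (18),

$$\int w^2\,d\pi\le C\Delta\|w\|_{(5)} .$$

Put $W=\sup_V|w|$. The interpolation inequality for derivatives gives $\|w\|_{(5)}\le C_\gamma W^{1-\gamma}$ for every $\gamma\in(0,1)$. So $|w|\ge W/2$ within distance $cW^\gamma$ of a point at which $|w|=W$. By Hölder continuity of $g_1$, this neighborhood has $\pi$-measure at least $cW^{\gamma/\min(r,1)}$. Thus

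$$W^{2+\gamma/\min(r,1)}\le C_\gamma\Delta W^{1-\gamma}.$$

Taking $\gamma$ small yields

$$\sup_V|T_B-T_{B'}|\le C_\beta\Delta^\beta.\tag{20}$$

*Identifying the moments.* Fix an integer $p_0\ge2$ such that $\tau^{s(p_0+1)}\le1/n$ for all large $n$. Expanding both baselines about $u_B$ gives, on $V$,

$$(\Gamma_B-\Gamma_B^\circ)(y)=\sum_{p=1}^{p_0}c_{B,p}G^{(p)}(u_B+y)+O(\Delta).\tag{21}$$

Here $c_{B,p}$ is the average over $B$ of $\{(g_0-u_B)^p-(g_0^\circ-u_B)^p\}/p!$. Discard any $p$ for which $G^{(p)}$ vanishes on $U$, and let $c_B$ be the vector of the remaining coefficients.

The left side of (21) equals $\Gamma_B^\circ(T_B(y))-\Gamma_B^\circ(y)$, which is $(T_B(y)-y)\{G'(u_B+y)+O(\iota)\}$. Therefore

$$T_B(y)-y=\sum_pc_{B,p}\,\rho_p(u_B+y)+O(\iota|c_B|+\Delta),\qquad\rho_p=G^{(p)}/G'.\tag{22}$$

For a Box–Cox link, $\rho_1=1$, and each remaining $\rho_p(u)$ is a nonzero multiple of $(1+\lambda u)^{1-p}$.

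Given $B$, choose $B'$ with $|u_B-u_{B'}|\ge c_0/3$. The functions $1$, $\rho_p(u_B+\cdot)$ and $\rho_p(u_{B'}+\cdot)$, $p\ge2$, are linearly independent on $V$, by uniqueness of partial fractions. The independence is uniform, because the possible $u_B$, $u_{B'}$ and endpoints of $V$ lie in a compact set on which it holds. Hence (20) and (22) give

$$|c_{B,1}-c_{B',1}|+\sum_{p\ge2}\big(|c_{B,p}|+|c_{B',p}|\big)\le C_\beta\Delta^\beta+C\iota\big(|c_B|+|c_{B'}|\big).$$

By (19) and (22), $|c_{B,1}|$ obeys a bound of the same form. Since $\iota$ is small, the last term can be absorbed, and $|c_B|\le C_\beta\Delta^\beta$. Substitution in (21) proves (17). □

PROOF OF THEOREM 3(b). The upper bound is in Theorem 1, and the two-point argument gives the lower bound $cn^{-1/2}$. For the other term, fix a nonconstant linear baseline $\bar g_0$ and an effect $\theta_1>0$ that satisfy all constraints of $\mathcal P(c_0)$ strictly. Put

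$$F_\pm(u,v)=G^{-1}\big(EG(u\pm\theta_1+\sqrt v\,\xi(0))\big).$$

The link is analytic and $\xi(0)$ is symmetric, so $F_\pm$ extends analytically to $v$ near zero. By (4), $F_\pm(u,v)=u\pm\theta_1+v\kappa(u\pm\theta_1)/4+O(v^2)$.

Since $\kappa(u)=(1-\lambda)/(1+\lambda u)$ is strictly monotone, the Jacobian of $(F_+,F_-)$ is nonsingular at $v=0$. For small $\delta$, the implicit function theorem therefore solves

$$F_\pm(u(t),v(t))=\bar g_0(t)\pm(\theta_1+\delta),$$

with

$$u=\bar g_0+O(\delta),\qquad v=\frac{8\delta}{\kappa(\bar g_0+\theta_1)-\kappa(\bar g_0-\theta_1)}+O(\delta^2).$$

These expansions also hold for the first derivatives in $t$.

Take $|\delta|=a^2$, with $a$ as in Lemma 4, and choose the sign so that $v>0$. Then $\sqrt v/a$ is bounded and Lipschitz, uniformly in $n$. For small $a_0$, every realization of the baseline $u+\sqrt v\,\xi$, together with the effect $\theta_1$, belongs to $\mathcal P(c_0)$. Their mean hazard is exactly that of the member of $\mathcal P(c_0)$ with baseline $\bar g_0$ and effect $\theta_1+\delta$. Lemma 4 and Le Cam's inequality give a risk of at least $ca^2\ge cn^{-4s/(4s+1)}$. □
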